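# Hölder continuity of solution maps to parametric weak vector equilibrium problems: reduction to segments and the quasimonotone case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact, generally set-valued, solution map of a parametric weak vector equilibrium problem in normed spaces. Suppose that the bifunction is cone-upper hemicontinuous in its first variable, and that the strict improvements of each point form a convex set omitting that point. We prove that a Hölder estimate holds over all compact convex constraint sets if and only if the same estimate holds over line segments. We then improve a theorem of Preechasilp and Wangkeeree. For hemicontinuous bifunctions vanishing on the diagonal, with Hölder data and complete convex constraint sets, cone-monotonicity and strong cone-convexity are relaxed to cone-quasimonotonicity and strong cone-quasiconvexity. Here we require compact constraint sets, or a finite-dimensional image space, or componentwise quasimonotonicity. Existence of solutions is part of the conclusion. The result applies to a problem in which every linearly scalarized solution map is discontinuous.

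**Keywords:** Vector equilibrium problem, solution mapping, Hölder continuity, quasimonotonicity, KKM lemma.

**MSC(2010):** Primary: 49K40; Secondary: 90C31, 90C29.

## 1. Introduction

Let $X$ and $Y$ be real normed spaces, with $Y$ ordered by a cone $C$ having nonempty interior. Given a constraint map $K$ and a $Y$-valued bifunction $f$ depending on parameters $\lambda$ and $\mu$, the parametric weak vector equilibrium problem asks for $\bar x\in K(\lambda)$ with

$$f(\bar x,y,\mu)\notin-\operatorname{int}C,\qquad\forall y\in K(\lambda).\tag{1.1}$$

Vector optimization problems and vector variational inequalities have this form. As in those problems, the solution set $S_W(\lambda,\mu)$ is usually not a singleton, and one wants to know how far it moves when the parameters change.

Early Hölder estimates used strong monotonicity and gave uniqueness of the solution [2, 18]. Li and Li [11] reached set-valued solution maps by applying strong monotonicity to linear scalarizations. For scalar problems, Anh, Khanh and Tam [3] used monotonicity together with strong convexity instead. Preechasilp and Wangkeeree [14, Theorem 3.7] combined the two approaches. They assume that $f$ is $C$-monotone and $h.\alpha$-strongly $C$-convex in $y$, that the data are Hölder continuous, and that every linear scalarization is solvable. With the constants named as in Section 3, they bound the Hausdorff distance between two solution sets by

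$$\Big(\frac mh\Big)^{\frac1{\alpha-\theta}}d^{\frac{\gamma}{\alpha-\theta}}(\mu_1,\mu_2)+\Big(\frac{4nl^\delta}{h}\Big)^{\frac1\alpha}d^{\frac{\delta\beta}{\alpha}}(\lambda_1,\lambda_2).\tag{1.2}$$

Later, primal and dual vector problems were treated in [1, 16]; the paper [16] allows non-unique solutions under strong convexity. Tam [15] introduced strong quasiconvexity of vector-valued maps and used it to obtain existence and Hölder continuity for vector Ky Fan inequalities. We have not compared hypotheses with [1, 15, 16] line by line, and we claim no priority for the use of strong quasiconvexity. All these works give sufficient conditions.

The aim of this paper is to give a condition that is also necessary, and to dispense with the stability of scalarized problems. We prove two theorems.

* Under hemicontinuity and convexity of the improvement sets, an estimate such as (1.2) holds for all compact convex constraint sets exactly when it holds for segments, with the same constants (Theorem 3.3). Neither monotonicity nor strong convexity is assumed.
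* The exponents in (1.2) persist for $C$-quasimonotone, strongly $C$-quasiconvex bifunctions, under the regularity and finiteness assumptions (A1)–(A6) below (Theorem 3.7). No linear scalarization need be quasimonotone. Under the hypotheses of [14], the factor $4$ in (1.2) is also lowered, to $1$ when $\delta=1$.

To our knowledge, both the reduction to segments and the estimate for non-unique solutions under purely vectorial quasimonotonicity are new. Both come from a KKM argument that locates a solution in a prescribed ball.

Section 2 collects definitions and tools. Section 3 contains the two theorems, with examples on their scope and sharpness. Section 4 treats vector optimization.

## 2. Preliminaries

Throughout, $\Lambda$ and $M$ are metric spaces, $\mathbb B$ is the closed unit ball of $X$, and $H$ is the Hausdorff distance. A *segment* is a set $[a,b]=\operatorname{conv}\{a,b\}$, possibly a point. The open segment $(a,b)$ is used only for $a\ne b$. Note that

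$$H([a,b],[a',b'])\le\max\{\|a-a'\|,\|b-b'\|\}.\tag{2.1}$$

The cone $C\subset Y\ne\{0\}$ is pointed, closed and convex, and $e\in\operatorname{int}C$ is fixed. We write $v\le w$ for $w-v\in C$. Let $E$ be the set of extreme points of the weak\* compact base
$$B_e^*=\{\xi\in Y^*:\ \xi\ge0\text{ on }C,\ \langle\xi,e\rangle=1\}.$$
Since $\langle\cdot,v\rangle$ attains its minimum over $B_e^*$ on $E$, we have

$$\begin{aligned}v\in C&\iff\langle\xi,v\rangle\ge0\quad\forall\xi\in E,\\ v\in\operatorname{int}C&\iff\langle\xi,v\rangle>0\quad\forall\xi\in E\iff v\ge\eta e\ \text{ for some }\eta>0.\end{aligned}$$

These facts are used without further mention. For $C=\mathbb R^p_+$ and $e=(1,\dots,1)$, the set $E$ consists of the coordinate functionals.

Let $D\subset X$ be convex, $f:D\times D\times M\to Y$ and $K:\Lambda\rightrightarrows D$. For $Q\subset D$ put
$$S(Q,\mu)=\{x\in Q:\ f(x,y,\mu)\notin-\operatorname{int}C\ \ \forall y\in Q\},$$
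so that $S_W(\lambda,\mu)=S(K(\lambda),\mu)$.

**Definition 2.1.** Let $Q$ be convex and $h,\alpha,n,\delta>0$. For $y,y'\in Q$ and $t\in(0,1)$ write $y_t=y+t(y'-y)$. A map $g:Q\to Y$ is called

(i) *$h.\alpha$-strongly $C$-convex* if always
$$g(y_t)\le(1-t)g(y)+tg(y')-ht(1-t)\|y-y'\|^\alpha e;$$

(ii) *$h.\alpha$-strongly $C$-quasiconvex* if always, for each $\xi\in E$,
$$\langle\xi,g(y_t)\rangle\le\max\{\langle\xi,g(y)\rangle,\langle\xi,g(y')\rangle\}-ht(1-t)\|y-y'\|^\alpha;$$

(iii) *$n.\delta$-Hölder* if always $g(y)-g(y')\le n\|y-y'\|^\delta e$;

(iv) *$C$-upper hemicontinuous* if, for all $y,y'$ and $\eta>0$, one has $g(y_t)\le g(y)+\eta e$ for all small $t>0$.

Clearly (i) implies (ii). Scalar strong quasiconvexity goes back to Polyak [13]. Testing only extreme functionals follows the characterization of $C$-quasiconvexity in [4].

**Definition 2.2.** Let $\Omega\subset X$. A map $\varphi:\Omega\times\Omega\to Y$ is called

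(i) *$C$-monotone* if $\varphi(x,y)+\varphi(y,x)\le0$ for all $x,y$;

(ii) *componentwise quasimonotone* if, for each $\xi\in E$, $\langle\xi,\varphi(x,y)\rangle>0$ implies $\langle\xi,\varphi(y,x)\rangle\le0$;

(iii) *$C$-quasimonotone* (cf. [5]) if $\varphi(x,y)\in\operatorname{int}C$ implies $\varphi(y,x)\le0$.

We have (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Our estimates involve the numbers
$$k_s=\inf_{0<t<1}\frac{t^{s-1}}{1-t},\qquad s\ge0.$$
Here $k_0=4$, $k_s\le2^{2-s}<4$ for $s>0$, $k_1=1$, and $k_s=0$ for $s>1$.

**Lemma 2.3** (KKM lemma; see [7]). *Let $A_0,\dots,A_p$ be closed subsets of the simplex $\Delta=\{t\in\mathbb R_+^{p+1}:\sum t_i=1\}$. If each $t\in\Delta$ belongs to some $A_i$ with $t_i>0$, then $\bigcap_iA_i\neq\emptyset$.*

The next fact is of a known kind (cf. [8]); we include its proof.

**Lemma 2.4.** *Let $Q\subset X$ be nonempty, convex and complete. If some $\psi:Q\to\mathbb R$ is $n.\delta$-Hölder and $h.\alpha$-strongly quasiconvex with $\delta<\alpha$, then $Q$ is bounded and weakly compact.*

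*Proof.* If $\psi(y)\ge\psi(y')$, then
$$\tfrac h4\|y-y'\|^\alpha\le\psi(y)-\psi\big(\tfrac{y+y'}2\big)\le n\|y-y'\|^\delta.$$
Hence $Q$ is bounded, and so is $\psi$.

By Šmulian's theorem [6, V.6.2], applied in the completion of $X$, it suffices to show that every decreasing sequence of nonempty closed convex sets $Q_j\subset Q$ has a common point. The numbers $a_j=\inf_{Q_j}\psi$ increase to a finite limit $a$. Choose $y_j\in Q_j$ with $\psi(y_j)\le a_j+1/j$. For $i\ge j$ the midpoint of $y_i$ and $y_j$ lies in $Q_j$, so
$$\tfrac h4\|y_i-y_j\|^\alpha\le a+1/j-a_j.$$
Thus $(y_j)$ converges, and its limit lies in every $Q_j$. □

## 3. Hölder continuity of solution maps

The reduction to segments uses two assumptions, for each $\mu\in M$.

**(G1)** For each $x\in D$, the set $\{y\in D:f(x,y,\mu)\in-\operatorname{int}C\}$ is convex and does not contain $x$.

**(G2)** For each $y\in D$, the map $f(\cdot,y,\mu)$ is $C$-upper hemicontinuous on $D$.

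For the explicit estimate, fix neighborhoods $N(\lambda_0)$ and $N(\mu_0)$, and put $\Omega=K(N(\lambda_0))$. The following assumptions refer to all parameters in these neighborhoods, with $l,\beta,m,\gamma>0$.

**(A1)** $K(\lambda)$ is nonempty, convex and complete, and $K(\lambda_1)\subset K(\lambda_2)+l\,d^\beta(\lambda_1,\lambda_2)\mathbb B$.

**(A2)** $f(\cdot,\cdot,\mu)$ is $C$-quasimonotone on $\Omega$, and $f(x,x,\mu)=0$ for $x\in\Omega$.

**(A3)** For $x\in\Omega$, the map $f(x,\cdot,\mu)$ is $n.\delta$-Hölder and $h.\alpha$-strongly $C$-quasiconvex on $\operatorname{conv}\Omega$, with $\delta<\alpha$.

**(A4)** For distinct $x,y\in\Omega$, and with $0\le\theta<\alpha$,
$$f(x,y,\mu_1)-f(x,y,\mu_2)\le m\,d^\gamma(\mu_1,\mu_2)\|x-y\|^\theta e.$$

**(A5)** For $y\in K(\lambda)$, the map $f(\cdot,y,\mu)$ is $C$-upper hemicontinuous on $K(\lambda)$.

**(A6)** One of the following holds: (a) every $K(\lambda)$ is compact; (b) $\dim Y<\infty$; (c) every $f(\cdot,\cdot,\mu)$ is componentwise quasimonotone on $\Omega$.

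**Remark 3.1.** Condition (A6) is automatic for finitely many criteria, and also for $C$-monotone bifunctions. The inequality $\delta<\alpha$ is automatic for a strongly $C$-convex Hölder map on a convex set with two points. Indeed, $\delta>1$ would make the map constant, while $\alpha<2$ is excluded because a convex function on an interval is twice differentiable somewhere.

For a convex set $Q\subset D$, points $y,z\in Q$ and a parameter $\mu$, define
$$G(y)=\{x\in Q:\ x\in S([x,y],\mu)\},$$
$$R(Q,z,\mu)=\{z\}\cup\{x:\ x\in(z,u)\text{ and }f(x,u,\mu)\in-\operatorname{int}C\text{ for some }u\in Q\}.$$
Then $S(Q,\mu)=\bigcap_{y\in Q}G(y)$. Apart from $z$, the set $R(Q,z,\mu)$ consists of the points that can be improved by moving straight away from $z$. The following lemma is in the spirit of the Leray–Schauder alternative and of exceptional families [9].

**Lemma 3.2.** *Suppose that, for each $x\in Q$, the set $P(x)=\{y\in Q:f(x,y,\mu)\in-\operatorname{int}C\}$ is convex and omits $x$. Let $B$ be a closed set containing $R(Q,z,\mu)$. Then the sets $B\cap\operatorname{cl}_QG(y)$, $y\in Q$, have the finite intersection property.*

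*Proof.* Let $y_1,\dots,y_p\in Q$ and define $\pi(t)=t_0z+\sum_{i\ge1}t_iy_i$ on $\Delta$. We apply Lemma 2.3 to $A_0=\pi^{-1}(B)$ and $A_i=\pi^{-1}(\operatorname{cl}_QG(y_i))$.

Suppose that some $t\in\Delta$ lies in no $A_i$ with $t_i>0$, and put $x=\pi(t)$. As $z\in B$, the set $J=\{i\ge1:t_i>0\}$ is nonempty. For $i\in J$ we have $x\notin G(y_i)$, so
$$w_i=x+s_i(y_i-x)\in P(x)\quad\text{for some }s_i\in(0,1].$$
Put $c=\sum_{i\in J}t_i/s_i$ and $u=c^{-1}\sum_{i\in J}(t_i/s_i)w_i$. Then $u\in P(x)$ and
$$c(u-x)=\sum_{i\in J}t_i(y_i-x)=t_0(x-z).$$
Since $u\ne x$, it follows that $t_0>0$ and $x\in(z,u)$. Hence $x\in R(Q,z,\mu)\subset B$. This gives $t\in A_0$ with $t_0>0$, a contradiction. □

We can now state the necessary and sufficient condition.

**Theorem 3.3.** *Assume (G1) and (G2). Let $\omega:[0,\infty)^2\to[0,\infty)$ be nondecreasing in its first variable, with $\omega(\varepsilon,0)\to0$ as $\varepsilon\downarrow0$. Consider the inclusion*

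$$S(Q_1,\mu_1)\subset S(Q_2,\mu_2)+\omega\big(H(Q_1,Q_2),d(\mu_1,\mu_2)\big)\mathbb B,\qquad\forall\mu_1,\mu_2\in M.\tag{3.1}$$

*The following statements are equivalent.*

(i) *(3.1) holds for all segments $Q_1,Q_2\subset D$.*

(ii) *(3.1) holds for all nonempty compact convex sets $Q_1,Q_2\subset D$.*

*When they hold, $S(Q,\mu)$ is nonempty and compact for every nonempty compact convex $Q\subset D$.*

*Proof.* Only (i)$\Rightarrow$(ii) and the last assertion need proof. By (G1), $S(\{x\},\mu)=\{x\}$. Taking $Q_1$ to be a point in (i) shows that $S(I,\mu)\ne\emptyset$ for every segment $I$. By (G2), the non-solutions form a relatively open subset of $I$, so $S(I,\mu)$ is compact. By (i), the map $I\mapsto S(I,\mu)$ is continuous for the Hausdorff distance.

First, we show that each $G(y)$ is closed in $Q$. Let $x_j\in G(y)$ and $x_j\to x\in Q$. By (i) and (2.1),
$$\operatorname{dist}\big(x_j,S([x,y],\mu)\big)\le\omega(\|x_j-x\|,0)\to0.$$
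Hence $x\in S([x,y],\mu)$, that is, $x\in G(y)$.

Next, we show that

$$x\in(z,u),\quad f(x,u,\mu)\in-\operatorname{int}C\quad\Longrightarrow\quad S([z,u],\mu)\subset(x,u].\tag{3.2}$$

For $t\in[0,1]$ put $I_t=[u,u+t(z-u)]$ and
$$p(t)=\max\{\|s-u\|:s\in S(I_t,\mu)\}.$$
The function $p$ is continuous and $p(0)=0$. Since $u\in I_t$, the point $x$ never belongs to $S(I_t,\mu)$, so $p$ omits the value $\|x-u\|$. Therefore $p(1)<\|x-u\|$, which is (3.2).

Finally, let $Q_1,Q_2$ be nonempty, compact and convex, and let $x_1\in S(Q_1,\mu_1)$. Put
$$\varepsilon=H(Q_1,Q_2),\qquad B=x_1+\omega(\varepsilon,d(\mu_1,\mu_2))\mathbb B.$$
Choose $z\in Q_2$ with $\|z-x_1\|\le\varepsilon$. Applying (i) to $\{x_1\}$ and $\{z\}$ gives $z\in B$.

We claim that $R(Q_2,z,\mu_2)\subset B$. Let $x\in(z,u)$, where $u\in Q_2$ and $f(x,u,\mu_2)\in-\operatorname{int}C$. Choose $u'\in Q_1$ with $\|u'-u\|\le\varepsilon$. Then $x_1\in S([x_1,u'],\mu_1)$ and $H([x_1,u'],[z,u])\le\varepsilon$. By (i), there is $s\in S([z,u],\mu_2)\cap B$. By (3.2), $x\in[z,s]$, so $x\in B$ by convexity of $B$. This proves the claim.

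By Lemma 3.2, the compact sets $B\cap G(y)$, $y\in Q_2$, have a common point. It belongs to $S(Q_2,\mu_2)\cap B$, which proves (ii). Taking $Q_1$ to be a point gives $S(Q,\mu)\neq\emptyset$, and $S(Q,\mu)=\bigcap_yG(y)$ is closed in $Q$. □

**Remark 3.4.** Take $\omega(\varepsilon,\tau)=a\tau^p+b\varepsilon^q$ with $a,b,p,q>0$. If (i) holds, then every $l.\beta$-Hölder map $K$ with nonempty compact convex values in $D$ satisfies
$$H\big(S_W(\lambda_1,\mu_1),S_W(\lambda_2,\mu_2)\big)\le a\,d^p(\mu_1,\mu_2)+b\,l^qd^{q\beta}(\lambda_1,\lambda_2).$$
Conversely, (i) is the instance of this estimate in which $\Lambda$ is the space of segments and $K$ is the identity. So, under (G1) and (G2), the best modulus over all compact convex constraints is already determined by one-dimensional problems. Moreover, (3.2) shows that a monotonicity property along lines is necessary for such stability.

We turn to explicit estimates, which also cover noncompact sets. The next two lemmas bound $R(Q,z,\mu)$ directly and convert the bound into a solution.

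**Lemma 3.5.** *Assume (A1)–(A3). Let $Q=K(\lambda)$ and $z\in Q$.*

(i) *If $x\in R(Q,z,\mu)\setminus\{z\}$, then $f(x,w,\mu)\in\operatorname{int}C$ for all $w\in[z,x)$.*

(ii) *If (A5) and either (A6)(a) or (A6)(b) also hold, then every closed ball $B$ containing $R(Q,z,\mu)$ meets $S(Q,\mu)$.*

*Proof.* We suppress $\mu$.

(i) Let $x\in(z,u)$ with $f(x,u)\in-\operatorname{int}C$. Then $x\in(w,u)$, so for each $\xi\in E$,
$$0=\langle\xi,f(x,x)\rangle<\max\{\langle\xi,f(x,w)\rangle,\langle\xi,f(x,u)\rangle\}.$$
The second entry is negative, so the first is positive.

(ii) The set $P(x)=\bigcap_{\xi\in E}\{y\in Q:\langle\xi,f(x,y)\rangle<0\}$ is convex and omits $x$. For $y\in Q$ put
$$F(y)=\{x\in Q:f(y,x)\notin\operatorname{int}C\}.$$
This set is closed, because $f(y,\cdot)$ is Hölder. It contains $G(y)$. Indeed, if $f(y,x)\in\operatorname{int}C$, then $x\neq y$ and $f(x,y)\le0$ by (A2). By (A3) the midpoint of $x$ and $y$ then lies in $P(x)$, so $x\notin G(y)$. By Lemma 3.2, the sets $B\cap F(y)$ have the finite intersection property.

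In case (a) these sets are compact. In case (b), $Q$ is bounded and weakly compact by Lemma 2.4, and we check that $F(y)$ is weakly closed. Let $x\in Q\setminus F(y)$, say $f(y,x)\ge2\eta e$ with $\eta>0$. The set $f(y,Q)$ is order bounded, hence bounded in the finite-dimensional space $Y$, and $E$ is totally bounded. So there are $\xi_1,\dots,\xi_p\in E$ such that each $\xi\in E$ differs from some $\xi_j$ by at most $\eta$ on $f(y,Q)$. The finitely many sets
$$\{w\in Q:\langle\xi_j,f(y,w)\rangle\le\eta\}$$
therefore cover $F(y)$ and omit $x$. They are closed and convex, hence weakly closed. Thus $x$ is not in the weak closure of $F(y)$.

In both cases there is $x\in B\cap\bigcap_{y\in Q}F(y)$. We finish by a Minty-type argument, as in [5]. Suppose that $f(x,u)\in-\operatorname{int}C$ for some $u\in Q$. By (A5), there is $y\in(x,u)$ with $f(y,u)\in-\operatorname{int}C$. Then $y\in R(Q,x,\mu)\setminus\{x\}$, and (i) gives $f(y,x)\in\operatorname{int}C$. This contradicts $x\in F(y)$. □

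From now on put $\kappa=k_\theta$. If the maps in (A3) are $h.\alpha$-strongly $C$-convex, put $\kappa=\min\{1,k_\theta\}$ instead. Define
$$\rho_M=\Big(\frac{\kappa m}h\Big)^{\frac1{\alpha-\theta}}d^{\frac\gamma{\alpha-\theta}}(\mu_1,\mu_2),\qquad\rho_\Lambda=\Big(\frac{k_\delta nl^\delta}h\Big)^{\frac1\alpha}d^{\frac{\delta\beta}\alpha}(\lambda_1,\lambda_2).$$
The following comparison refines the midpoint argument of [3, 14].

**Lemma 3.6.** *Assume (A1)–(A4). Let $x_1\in S_W(\lambda_1,\mu_1)$, and let $z,x\in K(\lambda_2)$ satisfy*

$$f(x,w,\mu_2)\in C,\qquad\forall w\in[z,x].\tag{3.3}$$

(i) *If $\lambda_1=\lambda_2$ and $z=x_1$, then $\|x-x_1\|\le\rho_M$.*

(ii) *If $\mu_1=\mu_2$ and $\|z-x_1\|\le\varepsilon:=l\,d^\beta(\lambda_1,\lambda_2)$, then $\|x-x_1\|\le\rho_\Lambda$.*

*Proof.* We may assume that $r=\|x-x_1\|>0$.

(i) Put $\sigma=m\,d^\gamma(\mu_1,\mu_2)$ and $x^t=x_1+t(x-x_1)$. For $\xi\in E$, (3.3) and (A3) give
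$$0\le\langle\xi,f(x,x^{1/2},\mu_2)\rangle\le\max\{0,\langle\xi,f(x,x_1,\mu_2)\rangle\}-\tfrac h4r^\alpha.$$
Hence $f(x,x_1,\mu_2)\in\operatorname{int}C$, and $f(x_1,x,\mu_2)\le0$ by (A2). By (A3) and (A4), for $0<t<1$,
$$f(x_1,x^t,\mu_1)\le\big(\sigma t^\theta r^\theta-ht(1-t)r^\alpha\big)e.$$
Since $x_1$ is a solution, the coefficient of $e$ is nonnegative. Taking the infimum over $t$ gives $hr^{\alpha-\theta}\le k_\theta\sigma$.

In the strongly $C$-convex case, $f(x_1,x,\mu_1)\le\sigma r^\theta e$ also gives
$$f(x_1,x^t,\mu_1)\le t\big(\sigma r^\theta-h(1-t)r^\alpha\big)e.$$
The coefficient is again nonnegative, and $t\downarrow0$ yields $hr^{\alpha-\theta}\le\sigma$.

(ii) We suppress $\mu_1=\mu_2$. Suppose that
$$\eta:=ht(1-t)r^\alpha-n(t\varepsilon)^\delta>0\quad\text{for some }t\in(0,1).$$
The points $x+t(z-x)$ and $x+t(x_1-x)$ are at most $t\varepsilon$ apart. By (3.3) and (A3), for $\xi\in E$,
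$$0\le\langle\xi,f(x,x+t(z-x))\rangle\le\max\{0,\langle\xi,f(x,x_1)\rangle\}-\eta.$$
Hence $f(x,x_1)\in\operatorname{int}C$, and $f(x_1,x)\le0$ by (A2).

Choose $x'\in K(\lambda_1)$ with $\|x'-x\|\le\varepsilon$. By (A3),
$$f\big(x_1,x_1+t(x'-x_1)\big)\le f\big(x_1,x_1+t(x-x_1)\big)+n(t\varepsilon)^\delta e\le-\eta e.$$
This contradicts $x_1\in S_W(\lambda_1,\mu_1)$. Thus $\eta\le0$ for every $t$, which means $hr^\alpha\le k_\delta n\varepsilon^\delta$. □

**Theorem 3.7.** *Assume (A1)–(A6). Then $S_W$ has nonempty values on $N(\lambda_0)\times N(\mu_0)$, and for all $(\lambda_1,\mu_1),(\lambda_2,\mu_2)$ in this set,*

$$H\big(S_W(\lambda_1,\mu_1),S_W(\lambda_2,\mu_2)\big)\le\Big(\frac{\kappa m}h\Big)^{\frac1{\alpha-\theta}}d^{\frac\gamma{\alpha-\theta}}(\mu_1,\mu_2)+\Big(\frac{k_\delta nl^\delta}h\Big)^{\frac1\alpha}d^{\frac{\delta\beta}\alpha}(\lambda_1,\lambda_2).\tag{3.4}$$

*Proof.* Suppose first that (A6)(a) or (A6)(b) holds. Each $K(\lambda)$ is bounded by Lemma 2.4, so Lemma 3.5(ii), with a ball containing $K(\lambda)$, gives a solution.

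Let $x_1\in S_W(\lambda_1,\mu_1)$. By Lemma 3.5(i) and (A2), every point $x$ of a set $R(K(\lambda),z,\mu_2)$ satisfies (3.3). Lemma 3.6(i) therefore gives
$$R(K(\lambda_1),x_1,\mu_2)\subset x_1+\rho_M\mathbb B.$$
By Lemma 3.5(ii), this ball contains some $\hat x\in S_W(\lambda_1,\mu_2)$. Choose $z\in K(\lambda_2)$ with $\|z-\hat x\|\le l\,d^\beta(\lambda_1,\lambda_2)$. Lemma 3.6(ii), applied to $\hat x$, gives
$$R(K(\lambda_2),z,\mu_2)\subset\hat x+\rho_\Lambda\mathbb B.$$
This ball contains some $x_2\in S_W(\lambda_2,\mu_2)$. Thus $\|x_1-x_2\|\le\rho_M+\rho_\Lambda$, and (3.4) follows by symmetry.

Now suppose that (A6)(c) holds. For a nonempty finite set $J\subset E$, put $f_J=(\langle\xi,f\rangle)_{\xi\in J}$. With the cone $\mathbb R^J_+$ and the vector $(1,\dots,1)$, this bifunction satisfies (A1)–(A5) and (A6)(b) with the same constants. Its solution map $S_J$ therefore has nonempty values and satisfies (3.4). Also $S_J\subset S_W$, so $S_W$ has nonempty values.

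Let $x_1\in S_W(\lambda_1,\mu_1)$ and $\eta>0$. The closed convex sets
$$W_\xi=\{y\in K(\lambda_1):\langle\xi,f(x_1,y,\mu_1)\rangle\le-\eta\},\qquad\xi\in E,$$
have no common point. Since $K(\lambda_1)$ is weakly compact by Lemma 2.4, we have $\bigcap_{\xi\in J}W_\xi=\emptyset$ for some finite $J$.

Let $x\ne x_1$ belong to the set $R(K(\lambda_1),x_1,\mu_1)$ formed with $f_J$. Lemma 3.5(i) and quasimonotonicity give $f_J(x_1,x,\mu_1)\le0$. Hence
$$\big\langle\xi,f\big(x_1,\tfrac{x_1+x}2,\mu_1\big)\big\rangle\le-\tfrac h4\|x-x_1\|^\alpha,\qquad\forall\xi\in J.$$
The midpoint is not in $\bigcap_{\xi\in J}W_\xi$, so $\|x-x_1\|<(4\eta/h)^{1/\alpha}$. By Lemma 3.5(ii), some point of $S_J(\lambda_1,\mu_1)$ lies within $(4\eta/h)^{1/\alpha}$ of $x_1$. Using (3.4) for $S_J$, we obtain
$$\operatorname{dist}\big(x_1,S_W(\lambda_2,\mu_2)\big)\le(4\eta/h)^{1/\alpha}+\rho_M+\rho_\Lambda.$$
Letting $\eta\downarrow0$ and interchanging the indices completes the proof. □

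**Remark 3.8.** Theorem 3.7 improves [14, Theorem 3.7] in the following respects.

(i) $C$-monotonicity is relaxed to $C$-quasimonotonicity, subject to (A6), which $C$-monotonicity implies.

(ii) Strong $C$-convexity is relaxed to strong $C$-quasiconvexity, and $f(x,\Omega,\mu)+C$ need not be convex.

(iii) Solvability of the scalarized problems is not assumed. It is replaced by completeness and convexity of $K(\lambda)$, the condition $f(x,x,\mu)=0$, and (A5). In the monotone setting, these follow from the hypotheses used in [14, Lemma 2.4] to secure solvability.

(iv) In the strongly $C$-convex case, $\kappa\le1$ and $k_\delta<4$, so (3.4) sharpens (1.2). For $\delta=1$ the factor $4$ becomes $1$, and for $\theta>1$ the first term vanishes.

Estimate (3.4) also holds under the literal hypotheses of [14]. There, each $x_1\in S_W(\lambda_1,\mu_1)$ solves the problem for some $\langle\xi,f\rangle$, $\xi\in B_e^*$, by [14, Lemma 2.3]. The assumed $\xi$-solutions at $(\lambda_1,\mu_2)$ and $(\lambda_2,\mu_2)$ satisfy (3.3) for this scalar bifunction, so Lemma 3.6 applies to them. Its proof does not use completeness, and on the diagonal it needs only $f(x,x,\mu)\le0$. If $K(\lambda)$ is merely midpoint convex, one restricts $t$ to dyadic rationals.

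The proof in [14] rests on the continuity of each $\xi$-solution map. In the next example Theorem 3.7 applies, although none of these maps is continuous.

**Example 3.9.** Let $X=\mathbb R$, $C=\mathbb R^3_+$, $e=(1,1,1)$, $\Lambda=[0,1]$, $M=[3,4]$ and $K(\lambda)=[\lambda,3]$. For $i=1,2,3$ put
$$a_i(x)=\max\{-1,\min\{1,2\cos(20\pi x+2\pi i/3)\}\},$$
$$f_i(x,y,\mu)=y^2-x^2+\mu a_i(x)(y-x).$$
Since $\max_ia_i\equiv1$ and $\min_ia_i\equiv-1$,
$$\min_if_i(x,y,\mu)=y^2-x^2-\mu|y-x|=-\max_if_i(y,x,\mu).$$
So $f$ is $C$-quasimonotone. Assumptions (A1)–(A6) hold with $\alpha=2$, $n=10$ and all other constants equal to $1$. A direct computation gives $S_W(\lambda,\mu)=[\lambda,\mu/2]$.

Fix any $\xi\in B_e^*$, and choose $i$ with $\xi_i\le1/3$. In each period of length $1/10$, the vector $a=(a_1,a_2,a_3)$ takes the value whose $i$th entry is $-1$ and whose other entries are $1$. It also takes the negative of this value. Hence there are $0\le x<y<1/5$ with
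$$\langle\xi,a(x)\rangle\ge\tfrac13,\qquad\langle\xi,a(y)\rangle\le-\tfrac13.$$
Both $\langle\xi,f(x,y,\mu)\rangle$ and $\langle\xi,f(y,x,\mu)\rangle$ are then positive, so $\langle\xi,f\rangle$ is not quasimonotone.

Moreover, $x$ is the least $\xi$-solution when $\lambda=x$. The point $y$ is never a $\xi$-solution, and all $\xi$-solutions exceed $y$ when $\lambda=y$. So the least $\xi$-solution jumps as $\lambda$ runs through $[x,y]$, and the $\xi$-solution map is not Hausdorff continuous.

In Definition 2.2(iii), the conclusion $\varphi(y,x)\le0$ cannot be weakened to $\varphi(y,x)\notin C$ without losing Theorem 3.7.

**Example 3.10.** Let $K\equiv[0,2]$, $M=[0,1]$, $C=\mathbb R^2_+$ and
$$f(x,y,\mu)=\big(y^2-x^2,\ ((x-1)^2+\mu)(y-x)+(y-x)^2\big).$$
The first component shows that $f(x,y,\mu)\in\operatorname{int}C$ implies $f(y,x,\mu)\notin C$. All assumptions of Theorem 3.7 other than $C$-quasimonotonicity hold. Yet the solution set is $\{0,1\}$ for $\mu=0$ and $\{0\}$ for $\mu>0$.

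The last example shows that, for $\alpha\ge2$ and $\delta,\theta\le1$, neither exponent in (3.4) can be raised. It also shows that both constants are optimal when $\alpha=2$ and $\delta=\theta=1$.

**Example 3.11.** Let $Y=\mathbb R$ and $e=1$. We use the fact that $\|\cdot\|^\alpha$ is strongly convex of order $\alpha\ge2$ in Euclidean space [17]. In (a)–(c), $f(x,y,\mu)=g(y,\mu)-g(x,\mu)$. In (a) and (b), the parameter ranges over $\{0\}\cup\{2^{-j}:j\ge0\}$, where the larger of two distinct parameters is at most twice their distance.

(a) On $K\equiv[-1,1]$, with $r=\mu^{\gamma/(\alpha-\theta)}$, let
$$g(x,\mu)=\max\{|x|^\alpha,\ r^\alpha+2^{-\alpha-1}|x-r|^\alpha\}.$$
These functions are uniformly Lipschitz and uniformly strongly convex of order $\alpha$. The difference $g(\cdot,\mu)-g(\cdot,0)$ vanishes for $|x|\ge2r$, has size $O(r^\alpha)$, and has Lipschitz constant $O(r^{\alpha-1})$. Its $\theta$-Hölder constant is therefore $O(r^{\alpha-\theta})=O(\mu^\gamma)$, and (A4) holds. The unique solution is $\mu^{\gamma/(\alpha-\theta)}$.

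(b) On $[0,1]^2$ let $g(s,p)=(s^2+p^2)^{\alpha/2}-p^\delta$. Put $\varepsilon=\lambda^\beta$, $r=(\varepsilon^\delta/4)^{1/\alpha}$ and
$$K(\lambda)=\operatorname{conv}\{(0,0),(1,0),(r,\varepsilon)\}.$$
Assumptions (A1)–(A6) hold, and the solution for $\lambda=0$ is the origin. For small $\lambda>0$ we have $g(r,\varepsilon)\le-\varepsilon^\delta/2$, so the solution $(s,p)$ has $p\ge2^{-1/\delta}\varepsilon$. Since $p\le\varepsilon s/r$ on $K(\lambda)$, we get $s\ge2^{-1/\delta}r$. This is a constant multiple of $\lambda^{\delta\beta/\alpha}$.

(c) Let $g=\|\cdot\|^2$ on $\mathbb R^2$, so $h=1$. Take unit vectors $x_1,x_2$ at a small angle $\phi$. Let $K_i$ join $x_i$ to the orthogonal projection of the other vector onto the tangent to the unit circle at $x_i$. Then $x_i$ is the solution on $K_i$, and
$$H(K_1,K_2)\le\varepsilon:=1-\cos\phi,\qquad\|x_1-x_2\|^2=2\varepsilon.$$
One may take $n=2\sqrt{1+\sin^2\phi}$, which tends to $2$ as $\phi\to0$. So $k_1=1$ cannot be lowered in the second term of (3.4).

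(d) Let $K\equiv[0,1]$, $M=\{0,1\}$ and $f(x,y,\mu)=(y-\mu)(y-x)$. This bifunction is quasimonotone, with $h=m=\theta=1$ and $\alpha=2$. Its unique solution is $\mu$, so (3.4) is an equality.

## 4. Application

For $g:D\times M\to Y$, set $f(x,y,\mu)=g(y,\mu)-g(x,\mu)$. Then (1.1) is the parametric weak vector optimization problem, and we denote its set of weakly efficient points by $S_O(\lambda,\mu)$.

**Corollary 4.1.**

(i) *Suppose that each $g(\cdot,\mu)$ is continuous on the segments of $D$, and that $\langle\xi,g(\cdot,\mu)\rangle$ is quasiconvex for all $\xi\in E$. Then the equivalence in Theorem 3.3 holds for the sets of weakly efficient points.*

(ii) *Assume (A1). For $\mu\in N(\mu_0)$, let $g(\cdot,\mu)$ be $n.\delta$-Hölder and $h.\alpha$-strongly $C$-quasiconvex on $\operatorname{conv}\Omega$, with $\delta<\alpha$. Suppose also that*
$$g(x,\mu_1)-g(x,\mu_2)\le m_1d^\gamma(\mu_1,\mu_2)e,\qquad x\in\Omega,\quad\mu_1,\mu_2\in N(\mu_0).$$
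*Then, on $N(\lambda_0)\times N(\mu_0)$, the map $S_O$ has nonempty values and*
$$H\big(S_O(\lambda_1,\mu_1),S_O(\lambda_2,\mu_2)\big)\le\Big(\frac{8m_1}h\Big)^{\frac1\alpha}d^{\frac\gamma\alpha}(\mu_1,\mu_2)+\Big(\frac{k_\delta nl^\delta}h\Big)^{\frac1\alpha}d^{\frac{\delta\beta}\alpha}(\lambda_1,\lambda_2).$$

*Proof.* In (i), quasiconvexity gives (G1) and continuity gives (G2).

In (ii), $f$ is $C$-monotone and vanishes on the diagonal, which gives (A2) and (A6)(c). The hypotheses on $g(\cdot,\mu)$ give (A3) and (A5). Finally, (A4) holds with $m=2m_1$ and $\theta=0$. Apply Theorem 3.7 with $k_0=4$. □

**Example 4.2.** Assume (A1), and let $C=\mathbb R^N_+$ and $g_i=p_i/q_i$. Suppose that $p_i$ and $q_i$ are bounded and Lipschitz on $\operatorname{conv}\Omega\times N(\mu_0)$. Let $p_i(\cdot,\mu)$ be $h_0.2$-strongly convex, and let $q_i(\cdot,\mu)$ be affine with values in $[q_*,q^*]\subset(0,\infty)$.

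Such ratios are known to be strongly quasiconvex (cf. [10]). Indeed, suppress $\mu$ and put $c=\max\{g_i(y),g_i(y')\}$. The function $p_i-cq_i$ is $h_0.2$-strongly convex and nonpositive at $y$ and $y'$. Dividing by $q_i$ gives the inequality of Definition 2.1(ii) with $h=h_0/q^*$.

By Corollary 4.1(ii), the weakly efficient set of this multiobjective fractional program is $\frac12$-Hölder in $\mu$ and $\frac\beta2$-Hölder in $\lambda$. The objectives need not be convex.

## 5. Conclusions

Under (G1) and (G2), Hölder continuity of the weak solution map over compact convex constraints is equivalent to the same property over segments. Under (A1)–(A6), cone-quasimonotonicity and strong cone-quasiconvexity yield existence and an explicit Hölder estimate for the whole solution set. We do not know whether (A6) can be omitted; the remaining case has noncompact constraints, an infinite-dimensional image space and no componentwise quasimonotonicity. Theorem 3.7 concerns exact solutions, and approximate solution maps, as studied in [12], are not covered by it.

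## References

[1] L.Q. Anh, P.T. Duoc and T.N. Tam, On Hölder continuity of solution maps to parametric vector primal and dual equilibrium problems, *Optimization* **67** (2018) 1169–1182.

[2] L.Q. Anh and P.Q. Khanh, Uniqueness and Hölder continuity of the solution to multivalued equilibrium problems in metric spaces, *J. Global Optim.* **37** (2007) 449–465.

[3] L.Q. Anh, P.Q. Khanh and T.N. Tam, On Hölder continuity of solution maps of parametric primal and dual Ky Fan inequalities, *TOP* **23** (2015) 151–167.

[4] J. Benoist, J.M. Borwein and N. Popovici, A characterization of quasiconvex vector-valued functions, *Proc. Amer. Math. Soc.* **131** (2003) 1109–1113.

[5] M. Bianchi, N. Hadjisavvas and S. Schaible, Vector equilibrium problems with generalized monotone bifunctions, *J. Optim. Theory Appl.* **92** (1997) 527–542.

[6] N. Dunford and J.T. Schwartz, *Linear Operators, Part I*, Interscience, New York, 1958.

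[7] K. Fan, A generalization of Tychonoff's fixed point theorem, *Math. Ann.* **142** (1961) 305–310.

[8] G. Grelier and M. Raja, On uniformly convex functions, *J. Math. Anal. Appl.* **505** (2022) 125442.

[9] G. Isac, V. Bulavski and V. Kalashnikov, Exceptional families, topological degree and complementarity problems, *J. Global Optim.* **10** (1997) 207–225.

[10] A. Iusem, F. Lara, R.T. Marcavillaca and L.H. Yen, A two-step proximal point algorithm for nonconvex equilibrium problems with applications to fractional programming, *J. Global Optim.* **90** (2024) 755–779.

[11] S.J. Li and X.B. Li, Hölder continuity of solutions to parametric weak generalized Ky Fan inequality, *J. Optim. Theory Appl.* **149** (2011) 540–553.

[12] Z.Y. Peng, X.M. Yang and K.L. Teo, On the Hölder continuity of approximate solution mappings to parametric weak generalized Ky Fan inequality, *J. Ind. Manag. Optim.* **11** (2015) 549–562.

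[13] B.T. Polyak, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, *Soviet Math. Dokl.* **7** (1966) 72–75.

[14] P. Preechasilp and R. Wangkeeree, Hölder continuity of solution maps to a parametric weak vector equilibrium problem, *Bull. Iranian Math. Soc.* **43** (2017) 1751–1767.

[15] T.N. Tam, On Hölder continuity of solution maps to parametric vector Ky Fan inequalities, *TOP* **30** (2022) 77–94.

[16] R. Wangkeeree, L.Q. Anh and J. Kerdkaew, Hölder continuity of solution maps to parametric primal and dual weak generalized Ky Fan inequalities, *Linear Nonlinear Anal.* **4** (2018) 73–92.

[17] H.K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.* **16** (1991) 1127–1138.

[18] N.D. Yen, Hölder continuity of solutions to a parametric variational inequality, *Appl. Math. Optim.* **31** (1995) 245–255.
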